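\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\qhat}{\widehat q_n}
\newcommand{\coverage}{\widehat{\mathrm{Cov}}_{n,m}}
\newcommand{\scov}{\sigma_{\rm cov}}
\newcommand{\dto}{\xrightarrow{d}}

\title{Realized Conformal Coverage for Time Series:\\
A Short Proof by Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fraction of a test window covered by split conformal intervals is
random, and its limiting law tells us how far from the nominal level it can
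plausibly fall. Zhai, Cheng and Wu proved a central limit theorem for this
realized coverage under summable functional dependence. We give a short,
self-contained proof. A tail event of realized coverage is exactly a
comparison of two order statistics, whose joint distribution function
involves only counts at deterministic thresholds. One $L^2$ estimate turns
those counts into sums of independent bounded variables. The proof uses no
Bahadur representation, uniform empirical-process bound, ergodic theorem, or
martingale central limit theorem. It allows any relative growth of the two
windows, and it shows that the density and no-ties assumptions of the original
theorem can be dropped. Combined with classical limit theorems for Gaussian
sequences, the same comparison recovers the three long-memory coverage laws.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Split conformal prediction takes an order statistic of $n$ calibration scores
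as the radius of a prediction interval \citep{vovk2005,lei2018}. Suppose that
intervals designed for $90\%$ coverage contain $87\%$ of the next $m$
observations of a time series. To judge this gap, one needs the sampling law
of the covered fraction. \citet[Theorem~3]{zhai2026} show that it is
asymptotically normal on the scale $\sqrt{1/n+1/m}$ when the threshold
indicators have a summable functional dependence measure (FDM). The obstacle
is that the test scores are counted below a random cutoff on which they
depend. Must a proof analyze the counts at this random point? We show that it
need not.

The proof of \citet[Appendices~A.4--A.5]{zhai2026} has five stages. It
confines the cutoff to a neighborhood of width $O(n^{-1/2})$, bounds the
empirical process uniformly there with a slowly refined grid, and linearizes
coverage as in a Bahadur representation. It then builds an approximating
martingale and, finally, verifies the martingale central limit theorem (CLT)
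through the ergodic theorem. The first three stages use a positive bounded
density and the absence of ties. We know of no other proof in this setting.
For iid or exchangeable scores, \citet{gazin2024} obtains a Brownian-bridge
limit jointly over all nominal levels.

Our argument draws on two older ideas. The first is to read an event about an
order statistic as an event about a count, as in the textbook CLT for a sample
quantile \citep[Section~2.3.3]{serfling1980}. \citet{ghosh1971} uses this
device to obtain a weak Bahadur representation. The work closest to ours in
method is \citet{noonan2026}, who applies it on the probability scale, with no
density, to calibration-conditional coverage for independent clusters and an
independent test point. Realized coverage is instead a precedence statistic,
and its relation to a pair of order statistics is familiar from two-sample
testing \citep{gastwirth1968,balakrishnan2006}. We invert both order
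statistics at once, which makes no demand on the dependence between the
samples.

The second idea is to condition on finitely many innovations. At a fixed
threshold, the CLT for the counts follows from \citet{hannan1973} or
\citet{wu2005}. \citet{klicnarova2016} prove such results by conditioning on
sliding windows, bounding the error by projections and dominated convergence,
and invoking a CLT for finitely dependent variables. \citet{zhai2026} use a
similar domination for threshold increments. We borrow this estimate but
condition on disjoint blocks. The block sums are then exactly independent, and
one bound covers both the truncated memory and the moving threshold.

The paper makes three contributions.
\begin{enumerate}
\item \textbf{A simpler proof.} Two short lemmas give the coverage CLT.
The only central limit theorem they require is Lindeberg's, for independent
variables.
\item \textbf{Fewer assumptions.} The quantile-regularity assumption of
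\citet[Assumption~2]{zhai2026} is removed entirely.
\item \textbf{One treatment of the cutoff.} Our first lemma allows other
rates and dependent, non-Gaussian limits. It therefore also replaces the
separate random-cutoff analysis used under long memory.
\end{enumerate}

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:general} states the
two lemmas and the CLT, and Section~\ref{sec:long-memory} turns to long memory.
Appendix~\ref{app:general} contains the whole proof of the CLT.

\section{Setup}
\label{sec:setup}

We work in the model of \citet{zhai2026}. The nonconformity scores have the
form $V_t=H(\ldots,\varepsilon_{t-1},\varepsilon_t)$, with $H$ measurable and
$(\varepsilon_t)_{t\in\mathbb Z}$ iid. The standard example is
$V_t=|Y_t-\widehat\mu(X_t)|$ for a fixed predictor $\widehat\mu$.
Let $p=1-\alpha\in(0,1)$ be the nominal level and $k_n=\lceil(n+1)p\rceil$.
The cutoff $\qhat$ is the $k_n$th smallest of $V_1,\ldots,V_n$, or $\infty$
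when $k_n>n$. The \emph{realized coverage} is
\[
 \coverage=\frac1m\sum_{t=n+1}^{n+m}\ind\{V_t\le\qhat\}.
\]
Let $F$ be the CDF of $V_0$, put $Q(u)=\inf\{v:F(v)\ge u\}$, and set $q=Q(p)$.

Write $\|\cdot\|$ for the $L^2$ norm. Let $V_k^*$ be $V_k$ recomputed with an
independent copy in place of $\varepsilon_0$. The FDM \citep{wu2005} of the
threshold indicators is
\[
 \theta_k=\sup_{v\in\mathbb R}\|\ind\{V_k\le v\}-\ind\{V_k^*\le v\}\|,
 \qquad k\ge0.
\]
We measure thresholds on the probability scale. For $0<u<1$, define
\[
 U_t=F(V_t),\quad \xi_t(u)=\ind\{U_t\le u\}-u,\quad
 A(u)=\frac1n\sum_{t=1}^n\xi_t(u),\quad
 B(u)=\frac1m\sum_{t=n+1}^{n+m}\xi_t(u).
\]
Limits in $n,m$ are taken along an arbitrary sequence of pairs with
$\min(n,m)\to\infty$.

\section{General time series}
\label{sec:general}

Our only hypothesis is the first of the two assumed by \citet{zhai2026}.

\begin{assumption}[Continuous scores with summable dependence]
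\label{ass:general}
$F$ is continuous and $\sum_{k\ge0}\theta_k<\infty$.
\end{assumption}

The first lemma reduces realized coverage to counts at deterministic
thresholds, one in each window. It involves no dependence condition.

\begin{lemma}[From counts to coverage]
\label{lem:transfer}
Let $F$ be continuous, and let $r=r_{n,m}>0$ satisfy $r\to0$ and
$r\min(n,m)\to\infty$. Suppose there is a random pair $(L_1,L_2)$ such that,
for each fixed $y,z\in\mathbb R$,
\begin{equation}
 r^{-1}\big(A(p+ry),\,B(p+rz)\big)\dto(L_1,L_2).
 \label{eq:counts}
\end{equation}
Then $(\coverage-p)/r\dto L_2-L_1$.
\end{lemma}
\noindent\emph{Proof: Appendix~\ref{app:transfer}.}

\medskip
The second lemma supplies the limit in \eqref{eq:counts}. For a window $I$ of
$N$ consecutive times, let $S_I(u)=N^{-1/2}\sum_{t\in I}\xi_t(u)$.

\begin{lemma}[Independent blocks]
\label{lem:blocks}
Under Assumption~\ref{ass:general}, the series
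\begin{equation}
 \scov^2=\sum_{h\in\mathbb Z}\Cov\{\ind(V_0\le q),\ind(V_h\le q)\}
 \label{eq:variance}
\end{equation}
converges absolutely. For each window $I$ there is a variable $T_I$, a
function of $(\varepsilon_t)_{t\in I}$ alone, such that
\[
 \|S_I(u)-T_I\|\to0
 \qquad\text{and}\qquad T_I\dto N(0,\scov^2)
\]
along any deterministic sequence of windows and thresholds with $N\to\infty$
and $u\to p$.
\end{lemma}
\noindent\emph{Proof: Appendix~\ref{app:blocks}.}

\medskip
Disjoint windows have independent $T_I$, even when they are adjacent.
The main theorem follows.

\begin{theorem}[Central limit theorem for realized coverage]
\label{thm:realized}
Under Assumption~\ref{ass:general}, the series \eqref{eq:variance} converges
absolutely and, as $n,m\to\infty$ at any relative rate,
\[
 \sqrt{\frac{nm}{n+m}}\,\{\coverage-(1-\alpha)\}\dto N(0,\scov^2).
\]
When $\scov^2=0$, the limit is the point mass at zero.
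\end{theorem}
\noindent\emph{Proof: Appendix~\ref{app:clt}.}

\medskip
This contains Theorem~3 of \citet{zhai2026}. That result also requires a
density that is bounded above and away from zero near $q$ and continuous at
$q$, and it excludes ties between distinct times. Both requirements can fail
under Assumption~\ref{ass:general}. Take
$V_t=\max(\varepsilon_{t-1},\varepsilon_t)$ with Cantor-distributed
innovations. Then $F$ is continuous and $\theta_k=0$ for $k\ge2$, but $F$ is
singular and $\Pr(V_t=V_{t+1})=1/3$.

\section{Long-memory linear processes}
\label{sec:long-memory}

Lemma~\ref{lem:transfer} remains useful when the FDM is not summable. We
illustrate this by recovering Theorem~6 of \citet{zhai2026}. Nothing in this
section is needed for Theorem~\ref{thm:realized}.

\begin{assumption}[Gaussian linear model]
\label{ass:lm}
$V_t=|W_t|$, where $W_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$ has standard normal
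innovations, $a_0\ne0$, and $a_j\sim cj^{-\beta}$ for some $c>0$ and
$1/2<\beta<1$.
\end{assumption}

Let $f$ be the density of $V_0$, and put
\[
 \sigma_W^2=\E W_0^2,\qquad
 C_\gamma=c^2\int_0^\infty x^{-\beta}(1+x)^{-\beta}\,dx,\qquad
 K=\frac{qf(q)C_\gamma}{\sigma_W^2}.
\]
Let $r_n$ equal $n^{-1/2}$, $\sqrt{\log n/n}$, or $n^{1-2\beta}$, according as
$\beta$ is greater than, equal to, or less than $3/4$.

\begin{theorem}[Coverage laws under long memory]
\label{thm:lm}
Under Assumption~\ref{ass:lm}, if $m/n\to\kappa\in(0,\infty)$, then
$(\coverage-p)/r_n$ converges in distribution to

\textnormal{(i)} $N(0,\scov^2(1+\kappa^{-1}))$, with $0<\scov^2<\infty$,
if $\beta>3/4$;

\textnormal{(ii)} $N(0,K^2(1+\kappa^{-1}))$ if $\beta=3/4$;

\textnormal{(iii)}
$\displaystyle\frac{K}{\sqrt{(3-4\beta)(4-4\beta)}}
\left\{R(1)-\frac{R(1+\kappa)-R(1)}{\kappa}\right\}$ if $\beta<3/4$.

\noindent Here $R$ is the Rosenblatt process of index $2-2\beta$ that arises
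from partial sums of $W_t^2-\sigma_W^2$, scaled so that $\Var R(1)=1$.
\end{theorem}
\noindent\emph{Proof: Appendix~\ref{app:long-memory}.}

\medskip
Unlike Theorem~\ref{thm:realized}, this application relies on cited limit
theorems for sums of one fixed function of a Gaussian sequence. The
simplification concerns the passage from those sums to realized coverage.

\section{Discussion}
\label{sec:discussion}

Realized coverage depends on the scores only through their order. Working
directly with that order removes the need to approximate the cutoff, and with
it the density and no-ties conditions. Our results concern the limiting law.
We have not reproved the marginal coverage bounds, the Bahadur representations,
or the consistency of the variance estimator and of block sampling, for which
we refer to \citet{zhai2026}.

\appendix

\section{Proofs for general time series}
\label{app:general}

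We prove the two lemmas and then combine them. Since $F$ is continuous, $U_t$
is uniform on $(0,1)$. Moreover $Q(U_t)=V_t$ almost surely, because
$Q(U_t)\le V_t$ and the two variables have the same law. As $F$ is
nondecreasing and $Q$ is strictly increasing, almost surely
\[
 V_s\le V_t\iff U_s\le U_t,
 \qquad\qquad V_t\le Q(u)\iff U_t\le u.
\]
Thus coverage can be computed from the $U_t$, and
$\xi_t(u)=\ind\{V_t\le Q(u)\}-u$ almost surely.

\subsection{Comparing two order statistics}
\label{app:transfer}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We use one fact, valid with or without ties: the $j$th smallest member of a
list is at most $u$ exactly when at least $j$ members are at most $u$.

Fix $x$ with $\Pr(L_2-L_1=x)=0$, and let $j=\lceil m(p+rx)\rceil$. Then
$k_n/n=p+o(r)$ and $j/m=p+rx+o(r)$, so eventually $1\le k_n\le n$ and
$1\le j\le m$. Write the $k_n$th smallest of $U_1,\ldots,U_n$ as $p+rM$, and
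the $j$th smallest of $U_{n+1},\ldots,U_{n+m}$ as $p+rM'$. For fixed $y,z$,
three applications of the fact give
\begin{align*}
 \coverage\ge p+rx&\iff M'\le M,\\
 M\le y&\iff A(p+ry)+p+ry\ge k_n/n
        \iff -A(p+ry)/r\le y+o(1),\\
 M'\le z&\iff B(p+rz)+p+rz\ge j/m
        \iff x-B(p+rz)/r\le z+o(1),
\end{align*}
where the $o(1)$ terms are deterministic. By \eqref{eq:counts} and the last
two lines,
\[
 \Pr(M\le y,\ M'\le z)\to\Pr(-L_1\le y,\ x-L_2\le z)
\]
whenever $y$ is not an atom of $-L_1$ and $z$ is not an atom of $x-L_2$.
Hence $(M,M')\dto(-L_1,x-L_2)$. By the choice of $x$, this limit gives no mass
to the diagonal. The first line therefore yields
\[
 \Pr(\coverage\ge p+rx)=\Pr(M'\le M)\to\Pr(L_2-L_1\ge x).\qedhere
\]
\end{proof}

\subsection{Approximation by independent blocks}
\label{app:blocks}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
\emph{Projections.} Let $\mathcal F_j=\sigma(\varepsilon_i:i\le j)$. The
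operators $P_j=\E(\cdot\mid\mathcal F_j)-\E(\cdot\mid\mathcal F_{j-1})$ are
mutually orthogonal projections in $L^2$. By backward martingale convergence
and the zero--one law, every centered $\eta\in L^2(\mathcal F_t)$ equals
$\sum_{k\ge0}P_{t-k}\eta$. With $v=Q(u)$ we have
$P_0\xi_k(u)=\E(\ind\{V_k\le v\}-\ind\{V_k^*\le v\}\mid\mathcal F_0)$, so
stationarity gives
\begin{equation}
 \|P_{t-k}\xi_t(u)\|\le\theta_k.
 \label{eq:projection}
\end{equation}
By orthogonality and Cauchy--Schwarz,
$|\E\xi_0(p)\xi_h(p)|\le\sum_{k\ge0}\theta_k\theta_{k+|h|}$. These bounds sum
over $h\in\mathbb Z$ to $(\sum_k\theta_k)^2$. Thus \eqref{eq:variance}
converges absolutely, and consequently $\|S_I(p)\|^2\to\scov^2$.

\emph{Blocks.} Cut $I$ into consecutive blocks of length
$\ell=\lceil N^{1/3}\rceil$, the last possibly shorter. Let $\mathcal G_t$ be
generated by the innovations in the block containing $t$, and define
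\[
 \zeta_t=\E\{\xi_t(p)\mid\mathcal G_t\},\qquad
 T_I=N^{-1/2}\sum_{t\in I}\zeta_t,\qquad
 \eta_t=\xi_t(u)-\zeta_t.
\]
If $t$ has $i$ predecessors in its block, then
$\zeta_t=\E\{\xi_t(p)\mid\varepsilon_{t-i},\ldots,\varepsilon_t\}$, since later
innovations are independent of $\mathcal F_t$. So $\eta_t$ is centered and
$\mathcal F_t$-measurable. The error $b_i=\|\xi_t(p)-\zeta_t\|$ depends only
on $i$, and $b_i\to0$ by martingale convergence. There are at most $2N/\ell$
blocks, and $\|\xi_t(u)-\xi_t(p)\|^2\le|u-p|$. Therefore
\[
 \delta:=\Big(\frac1N\sum_{t\in I}\|\eta_t\|^2\Big)^{1/2}
 \le|u-p|^{1/2}+\Big(\frac2\ell\sum_{i=0}^{\ell-1}b_i^2\Big)^{1/2}\to0.
\]

\emph{The estimate.} Conditioning on $\mathcal G_t$ or on $\mathcal F_j$
integrates out a set of independent coordinates, so these operations commute
by Fubini's theorem. Hence
$P_{t-k}\zeta_t=\E\{P_{t-k}\xi_t(p)\mid\mathcal G_t\}$, and
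\eqref{eq:projection} gives $\|P_{t-k}\eta_t\|\le2\theta_k$. Also
$\|P_{t-k}\eta_t\|\le\|\eta_t\|$. Expand each $\eta_t$ in projections, and use
the triangle inequality in $k$ and orthogonality in $t$:
\[
 \|S_I(u)-T_I\|
 \le\sum_{k\ge0}\Big(\frac1N\sum_{t\in I}\|P_{t-k}\eta_t\|^2\Big)^{1/2}
 \le\sum_{k\ge0}\min(2\theta_k,\delta)\to0,
\]
by dominated convergence.

The case $u=p$ shows that $\Var T_I\to\scov^2$. Grouped by blocks, $T_I$ is a
sum of independent centered variables, each bounded in absolute value by
$\ell/\sqrt N\to0$. Lindeberg's theorem gives $T_I\dto N(0,\scov^2)$ when
$\scov^2>0$, and Chebyshev's inequality gives it when $\scov^2=0$.
\end{proof}

\subsection{The limit of realized coverage}
\label{app:clt}

\begin{proof}[Proof of Theorem~\ref{thm:realized}]
Take $r=\sqrt{1/n+1/m}$, so that $r\to0$ and
$r\min(n,m)\ge\sqrt{\min(n,m)}\to\infty$. The point
$(1/(r\sqrt n),1/(r\sqrt m))$ lies on the unit circle. By the subsequence
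criterion for convergence in distribution, we may assume that it tends to some
$(\lambda_1,\lambda_2)$ with $\lambda_1^2+\lambda_2^2=1$.

Let $I$ and $I'$ be the calibration and test windows. They are disjoint, so
$T_I$ and $T_{I'}$ are independent. For fixed $y,z$, Lemma~\ref{lem:blocks}
gives
\[
 \frac1r\big(A(p+ry),B(p+rz)\big)
 =\Big(\frac{S_I(p+ry)}{r\sqrt n},\frac{S_{I'}(p+rz)}{r\sqrt m}\Big)
 \dto(\lambda_1Z_1,\lambda_2Z_2),
\]
with $Z_1,Z_2$ independent $N(0,\scov^2)$. By Lemma~\ref{lem:transfer},
$(\coverage-p)/r\dto\lambda_2Z_2-\lambda_1Z_1\sim N(0,\scov^2)$.
\end{proof}

\section{Proof for the Gaussian linear model}
\label{app:long-memory}

We first state the classical input and then check \eqref{eq:counts}.
Put $G_t=W_t/\sigma_W$. The usual Riemann-sum approximation of
$\sum_ja_ja_{j+h}$ gives $\rho(h):=\E G_0G_h\sim c_\rho h^{1-2\beta}$, where
$c_\rho=C_\gamma/\sigma_W^2$. In particular,
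$\sum_{|h|<N}\rho(h)^2=O(Nr_N^2)$.

The following holds for any stationary standard Gaussian sequence with such
correlations. Let $g(G_0)$ be square integrable, with
$\E g(G_0)=\E G_0g(G_0)=0$ and $J:=\E(G_0^2-1)g(G_0)\ne0$. Then the
finite-dimensional distributions of
$(nr_n)^{-1}\sum_{t=1}^{\lfloor ns\rfloor}g(G_t)$, $s\ge0$, converge to those of
\begin{equation}
 \Lambda(s)=
 \begin{cases}
  \big\{\sum_{h\in\mathbb Z}\E g(G_0)g(G_h)\big\}^{1/2}\,\mathbb B(s),
     &\beta>3/4,\\
  |J|c_\rho\,\mathbb B(s),&\beta=3/4,\\
  Jc_\rho\{(3-4\beta)(4-4\beta)\}^{-1/2}R(s),&\beta<3/4,
 \end{cases}
 \label{eq:classical}
\end{equation}
where $\mathbb B$ is standard Brownian motion. The first two cases are
\citet[Theorems~1 and~$1'$]{breuer1983}. The third is due to
\citet{taqqu1975} and \citet{dobrushin1979}.

\begin{proof}[Proof of Theorem~\ref{thm:lm}]
A centered even square-integrable function $\psi$ has only even Hermite orders,
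all at least two. As in \citet{zhai2026}, this gives
$0\le\E\psi(G_0)\psi(G_h)\le\|\psi(G_0)\|^2\rho(h)^2$. Hence, for a window $I$
of length at most $N$,
\begin{equation}
 \Big\|\sum_{t\in I}\psi(G_t)\Big\|^2\le C\,\|\psi(G_0)\|^2\,|I|\,Nr_N^2.
 \label{eq:even}
\end{equation}

Now $\xi_t(p)=g(G_t)$ with $g(x)=\ind\{|x|\le w\}-p$ and $w=q/\sigma_W$. This
function is centered and even. With $\phi$ the standard normal density,
\[
 J=\int_{-w}^{w}(x^2-1)\phi(x)\,dx=-2w\phi(w)=-qf(q),
 \qquad\text{so}\qquad Jc_\rho=-K.
\]
The endpoints $n+m$ and $\lfloor n(1+\kappa)\rfloor$ differ by $o(n)$. By
\eqref{eq:even}, the sum between them has norm $o(nr_n)$. Thus
\eqref{eq:classical} gives
\[
 r_n^{-1}\big(A(p),B(p)\big)\dto(L_1,L_2)
 :=\Big(\Lambda(1),\frac{\Lambda(1+\kappa)-\Lambda(1)}{\kappa}\Big).
\]
The increment $\xi_t(u)-\xi_t(p)$ is also a centered even function of $G_t$,
with squared norm at most $|u-p|$. By \eqref{eq:even}, both $\|A(u)-A(p)\|$ and
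$\|B(u)-B(p)\|$ are $o(r_n)$ as $u\to p$. This proves \eqref{eq:counts} with
$r=r_n$.

Since $r_n\to0$ and $r_n\min(n,m)\to\infty$, Lemma~\ref{lem:transfer} gives the
limit $L_2-L_1$. Substituting the three cases of \eqref{eq:classical} yields
(i)--(iii). In case~(i), the terms of \eqref{eq:variance} lie between $0$ and
the summable $\rho(h)^2$, so $p(1-p)\le\scov^2<\infty$.
\end{proof}

\end{document}
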